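\documentclass[onecolumn,11pt,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mse}{\mathcal{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\wh}{\widehat}
\newcommand{\wb}{\overline}
\newcommand{\bkt}[1]{\langle #1\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{Diag}

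\title{A Short Proof of State Evolution\\ for Inference with Deep Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-layer vector approximate message passing (ML-VAMP) estimates the hidden signals of a deep network from its output.
The main theorem of Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher states that, for rotationally invariant weights, a scalar state evolution describes every iteration in the large-system limit.
We give a short, self-contained proof of state evolution for this algorithm.
Probability is used only to show that certain Gram--Schmidt basis vectors have Gaussian entries in the limit.
The rest is a deterministic compactness argument, which needs no matrix inversion, no comparison process and no non-degeneracy condition.
The original statement needs one correction: it is false for general estimators, because the backward messages can carry a multiplicative bias.
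We prove the corrected statement under the original hypotheses.
It coincides with the original one whenever the bias vanishes, and we show that the bias vanishes for matched minimum mean-squared error (MMSE) estimation.
\end{abstract}

\section{Introduction}

\subsection{Inference with Deep Generative Priors}

Let $L$ be even, and let signals $\z^0_\ell\in\R^{N_\ell}$ be generated from an input $\z^0_0$ by
\begin{subequations}\label{eq:net}
\begin{align}
 \z^0_\ell&=\mathbf W_\ell\z^0_{\ell-1}+\mathbf b_\ell+\bm\xi_\ell, && \ell=1,3,\dots,L-1,\\
 \z^0_\ell&=\phi_\ell(\z^0_{\ell-1},\bm\xi_\ell), && \ell=2,4,\dots,L.
\end{align}
\end{subequations}
Here $\bm\xi_\ell$ is noise and the activation $\phi_\ell$ is applied entry by entry.
The weights, biases and activations are known, and the task is to recover $\z^0_0,\dots,\z^0_{L-1}$ from $\y=\z^0_L$.
An inverse problem with a generative prior \cite{bora} has this form: the early layers produce the unknown signal and the last ones measure it.

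\subsection{Analysis via Approximate Message Passing}

Pandit et al.\ \cite{pandit} proposed ML-VAMP for this task.
Their main result, \cite[Thm.~3]{pandit}, concerns wide networks whose weight matrices have Haar-distributed singular vectors.
It gives the almost sure limit of the joint empirical distribution of the signals and their estimates, at each iteration, in terms of a scalar recursion called the state evolution (SE).

The proof in \cite{pandit} conditions each Haar matrix on all earlier products and splits the next product into a deterministic and a random term.
The first term is evaluated by inverting the limiting Gram matrix of the iterates, and the second is referred to \cite{vamp}.
This Gram matrix can be singular in ordinary cases.
For instance, with a centered Gaussian prior on $\z^0_0$, the forward error at the input equals $-\z_0^0$ in every iteration.

\subsection{Main Contributions}

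\begin{itemize}
\item \emph{A short proof.}
We orthonormalize the vectors that each Haar matrix is applied to.
The images of the new directions have independent Gaussian entries in the limit, whatever the algorithm does (Lemma~\ref{lem:bases}).
In these bases the iterates have bounded coefficients, which therefore converge along subsequences.
Integration by parts shows that the unwanted coefficients tend to zero.
The others never have to be computed: any values give a Gaussian limit, and its covariance is forced because orthogonal matrices preserve inner products.

\item \emph{A necessary correction.}
For general estimators, \cite[Thm.~3]{pandit} is false as printed (Example~\ref{ex:bias}).
A backward message behaves like $(1+\mu)$ times the signal plus independent Gaussian noise, whereas \cite{pandit} takes $\mu=0$.
Theorem~\ref{thm:main} includes $\mu$ and covers all the networks and estimators allowed in \cite{pandit}.

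\item \emph{The MMSE case.}
For matched MMSE estimators we prove that $\mu=0$ (Theorem~\ref{thm:mmse}).
The original SE and the MSE recursion of \cite[Thm.~4]{pandit} therefore hold in that case.
\end{itemize}

\subsection{Prior Work}

The conditioning method is due to Bolthausen \cite{bolthausen} and Bayati and Montanari \cite{bayati}.
It was carried over to Haar matrices in \cite{vamp,takeuchi,fan}.
That a divergence-free update is orthogonal to its Gaussian input, by Stein's identity, is the principle behind \cite{oamp,vamp}, and we use it in the same way.
Singular Gram matrices have been treated by perturbing the algorithm and then removing the perturbation \cite{berthier,gerbelot}, or through rank stability \cite{yang}.
Another route expands polynomial iterations in diagrams \cite{wang,gorini}; it also yields universality.

The closest work is Lu's Householder Dice representation \cite{lu}, which reveals a Haar matrix one direction at a time.
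The bases in Appendix~\ref{app:bases} are this construction in Gram--Schmidt form, and we claim no novelty for them.
\c{C}akmak and coauthors \cite{cakmak24,cakmak26,cakmakopper} use it to prove SE for other iterations with Haar matrices.
For Gaussian matrices, Li and Wei \cite{liwei} expand the iterates in similar bases, and Reeves \cite{reeves} builds a coupling from them.
Both complete a projected vector to an exact Gaussian one, as we do in Lemma~\ref{lem:sphere}.

We depart from these works once the bases are built.
They go on to estimate residual terms, or to bound the distance to a second, idealized process.
In \cite{cakmakopper,reeves} that process is built from the Cholesky factor of the SE covariance, and the bounds use its positive definiteness.
Here compactness replaces that whole stage, and singular covariances need no separate treatment.
The price is that we obtain only the limit, which is what \cite{pandit} asserts, while those works also obtain finite-sample bounds.

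A coefficient in front of the signal is familiar in the SE of generalized linear models \cite{gamp,takahashi,zhang}.
Our $\mu$ is its multi-layer counterpart.

\section{Multi-layer Vector Approximate Message Passing}

\subsection{The ML-VAMP Algorithm}

We recall \cite[Alg.~1]{pandit}.
It starts from messages $\rb^-_{0\ell}\in\R^{N_\ell}$.
Iteration $k\ge0$ runs forward through $\ell=0,\dots,L-1$,
\begin{equation}\label{eq:fwd}
 \wh\z^+_{k\ell}=\g^+_\ell(\rb^-_{k\ell},\rb^+_{k,\ell-1},\theta^+_{k\ell}),\qquad
 \rb^+_{k\ell}=\frac{\wh\z^+_{k\ell}-\alpha^+_{k\ell}\rb^-_{k\ell}}{1-\alpha^+_{k\ell}},
\end{equation}
and then backward through $\ell=L,\dots,1$,
\begin{equation}\label{eq:bwd}
 \wh\z^-_{k,\ell-1}=\g^-_\ell(\rb^-_{k+1,\ell},\rb^+_{k,\ell-1},\theta^-_{k\ell}),\qquad
 \rb^-_{k+1,\ell-1}=\frac{\wh\z^-_{k,\ell-1}-\alpha^-_{k+1,\ell-1}\rb^+_{k,\ell-1}}{1-\alpha^-_{k+1,\ell-1}}.
\end{equation}
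At the two ends we put $\rb^+_{k,-1}=\mathbf 0$ and $\rb^-_{kL}=\y$.
The scalar $\alpha^+$ is the normalized trace of the Jacobian of $\g^+_\ell$ in its first argument, and $\alpha^-$ is that of $\g^-_\ell$ in its second.
From initial values $\gamma^-_{0\ell}$ one also computes the precisions
\begin{equation}\label{eq:gam}
 \eta^+_{k\ell}=\frac{\gamma^-_{k\ell}}{\alpha^+_{k\ell}},\quad
 \gamma^+_{k\ell}=\eta^+_{k\ell}-\gamma^-_{k\ell},\qquad
 \eta^-_{k+1,\ell}=\frac{\gamma^+_{k\ell}}{\alpha^-_{k+1,\ell}},\quad
 \gamma^-_{k+1,\ell}=\eta^-_{k+1,\ell}-\gamma^+_{k\ell}.
\end{equation}
In the standard choice, each parameter $\theta$ consists of the precisions $\gamma$ of the incoming messages.
An undefined expression, such as a division by zero, is set to zero.
Under the assumptions below, this happens for only finitely many system sizes at each step, almost surely.

\subsection{Componentwise Form}

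For odd $\ell$, write the singular value decomposition as $\mathbf W_\ell=\V_\ell\diag(\mathbf s_\ell)\V_{\ell-1}$, and put $\wb{\mathbf b}_\ell=\V_\ell\T\mathbf b_\ell$ and $\wb{\bm\xi}_\ell=\V_\ell\T\bm\xi_\ell$.
Following \cite{pandit}, give a vector $\x\in\R^{N_\ell}$, $0\le\ell<L$, two sets of coordinates:
\[
 (\q,\p)=(\x,\V_\ell\x)\ \text{ for even }\ell,\qquad
 (\q,\p)=(\V_\ell\T\x,\x)\ \text{ for odd }\ell .
\]
Let $(\q^0_\ell,\p^0_\ell)$ be the coordinates of $\z^0_\ell$, and $(\q^\pm_{k\ell},\p^\pm_{k\ell})$ those of the error $\rb^\pm_{k\ell}-\z^0_\ell$.
Let $\wh\q_{k\ell}$ be the $\q$-coordinates of $\wh\z^+_{k\ell}$, and $\wh\p_{k\ell}$ the $\p$-coordinates of $\wh\z^-_{k\ell}$.
At the ends, $N_{-1}=N_0$, $\p^0_{-1}=\p^+_{k,-1}=\mathbf 0$, $\q^0_L=\y$ and $\q^-_{kL}=\mathbf 0$.

The \emph{data} of layer $\ell$ form an array $\w_\ell$.
It contains $\z^0_0$ if $\ell=0$, the noise $\bm\xi_\ell$ if $\ell\ge2$ is even, and $(\mathbf s_\ell,\wb{\mathbf b}_\ell,\wb{\bm\xi}_\ell)$ if $\ell$ is odd.
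In these three cases let $f_\ell(p,w)$ equal $z^0_0$, $\phi_\ell(p,\xi)$ and $sp+\wb b+\wb\xi$, respectively.
The estimators allowed in \cite{pandit} act entry by entry in the above coordinates, through scalar functions $g^\pm_\ell$ (written $G^\pm_\ell$ there for odd $\ell$).
Thus \eqref{eq:net}--\eqref{eq:bwd} consist of operations \emph{within} layer $\ell$,
\begin{subequations}\label{eq:within}
\begin{align}
 \q^0_\ell&=f_\ell(\p^0_{\ell-1},\w_\ell),\\
 \wh\q_{k\ell}&=g^+_\ell(\q^0_\ell+\q^-_{k\ell},\ \p^0_{\ell-1}+\p^+_{k,\ell-1},\ \w_\ell,\theta^+_{k\ell}),
   &\alpha^+_{k\ell}&=\bkt{\partial_1g^+_\ell},\\
 \q^+_{k\ell}&=(\wh\q_{k\ell}-\q^0_\ell-\alpha^+_{k\ell}\q^-_{k\ell})/(1-\alpha^+_{k\ell}),\\
 \wh\p_{k,\ell-1}&=g^-_\ell(\q^0_\ell+\q^-_{k+1,\ell},\ \p^0_{\ell-1}+\p^+_{k,\ell-1},\ \w_\ell,\theta^-_{k\ell}),
   &\alpha^-_{k+1,\ell-1}&=\bkt{\partial_2g^-_\ell},\\
 \p^-_{k+1,\ell-1}&=(\wh\p_{k,\ell-1}-\p^0_{\ell-1}-\alpha^-_{k+1,\ell-1}\p^+_{k,\ell-1})/(1-\alpha^-_{k+1,\ell-1}),
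\end{align}
\end{subequations}
and of multiplications \emph{between} layers $\ell$ and $\ell+1$,
\begin{equation}\label{eq:between}
 \p^0_\ell=\V_\ell\q^0_\ell,\qquad \p^+_{k\ell}=\V_\ell\q^+_{k\ell},\qquad \q^-_{k+1,\ell}=\V_\ell\T\p^-_{k+1,\ell}.
\end{equation}
Each derivative in \eqref{eq:within} is evaluated at the same arguments as its function.
For $\x,\x'\in\R^n$, $\bkt{\x}$ is the mean of the entries and $\bkt{\x,\x'}=\x\T\x'/n$.

The $\p$-vectors of layer $\ell$ have length $N_{\ell-1}$, and its $\q$-vectors have length $N_\ell$.
We pad all its vectors and data with zeros to length $M_\ell=\max(N_{\ell-1},N_\ell)$, and keep the padded entries at zero.
The averages $\bkt{\cdot}$ and $\bkt{\cdot,\cdot}$ run over the unpadded entries.
To record the padding, we add to $\w_\ell$ two columns $\bm\iota^-_\ell$ and $\bm\iota^+_\ell$, the indicators of the first $N_{\ell-1}$ and the first $N_\ell$ rows.

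\section{Analysis in the Large-System Limit}

\subsection{LSL Model}

The systems are indexed by $N\to\infty$.
For an array $\x=\x(N)$ with a fixed number of columns, $\x\Rightarrow X$ means that the average of $\psi$ over the rows of $\x$ tends to $\E\psi(X)$ for every pseudo-Lipschitz $\psi$ of order 2 (Appendix~\ref{app:emp}).

\medskip\noindent\emph{(A1) System model.}
We have $N_\ell/N\to\beta_\ell\in(0,\infty)$, and the singular values lie in a fixed bounded interval.
The matrices $\V_0,\dots,\V_{L-1}$ are independent Haar orthogonal matrices, independent of the data and the initial parameters.

\medskip\noindent\emph{(A2) Distribution of the components.}
The initial errors are $\q^-_{0\ell}=\mu_{0\ell}\q^0_\ell+\mathbf c_{0\ell}$, where $\mu_{0\ell}$ is a constant and $\mathbf c_{0\ell}$ is a further column of $\w_\ell$.
Almost surely $\w_\ell\Rightarrow W_\ell$ for each $\ell$.

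\medskip\noindent\emph{(A3) Parameters.}
The initial precisions converge almost surely to positive constants.
Each $\theta^\pm_{k\ell}$ is a measurable function of the data, the initial parameters and the earlier iterates.
It either converges almost surely to a constant $\wb\theta^\pm_{k\ell}$, or consists of precisions from \eqref{eq:gam}, in which case $\wb\theta^\pm_{k\ell}$ denotes their SE values.

\medskip\noindent\emph{(A4) Regularity.}
The $\phi_\ell$ are continuous with at most linear growth.
For $\theta$ near $\wb\theta^\pm_{k\ell}$, the function $g^\pm_\ell$ is jointly continuous with at most linear growth, uniformly in $\theta$.
The derivatives $\partial_1g^+_\ell$ and $\partial_2g^-_\ell$ exist there, and are jointly continuous and bounded.

\medskip
These conditions follow from those of \cite[Sec.~IV-A and Assumption~1]{pandit}, with the zero-padded data converging at both of the lengths in which they are used.
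In particular, the uniform Lipschitz conditions of \cite{pandit} imply (A4).
The analysis in \cite{pandit} takes $\mu_{0\ell}=0$, with $\mathbf c_{0\ell}$ tending to an independent Gaussian.
Condition (A2) also allows the practical choice $\rb^-_{0\ell}=\mathbf 0$, for which $\mu_{0\ell}=-1$ and $\mathbf c_{0\ell}=\mathbf 0$.

\medskip\noindent\emph{State evolution.}
Each layer has its own probability space, and each of its vectors is replaced by a random variable, written with the corresponding capital letter.
In particular, $I^-_\ell$, $I^+_\ell$ and $C_{0\ell}$ are entries of $W_\ell$.
Padding is mirrored by multiplying the $P$-variables of the layer by $I^-_\ell$, and its $Q$- and $C$-variables by $I^+_\ell$.
We leave these factors implicit, and write $\E^\pm$ for expectation given $I^\pm_\ell=1$.
When the widths are equal, $I_\ell^\pm=1$ and $\E^\pm=\E$.
The variables are defined in the order of the algorithm by three rules.
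\begin{itemize}
\item[(S1)] Equations \eqref{eq:gam} and \eqref{eq:within} and the initialization are kept, with barred scalars.
Here $\wb\alpha^+_{k\ell}=\E^+[\partial_1g^+_\ell]$ and $\wb\alpha^-_{k+1,\ell-1}=\E^-[\partial_2g^-_\ell]$.

\item[(S2)] The sequence $(P^0_\ell,P^+_{0\ell},P^+_{1\ell},\dots)$ is centered Gaussian.
Its covariance is the matrix of second moments of $(Q^0_\ell,Q^+_{0\ell},Q^+_{1\ell},\dots)$ under $\E^+$.

\item[(S3)] For $k\ge1$, with the convention $0/0=0$,
\begin{equation}\label{eq:mu}
 Q^-_{k\ell}=\mu_{k\ell}Q^0_\ell+C_{k\ell},\qquad
 \mu_{k\ell}=\frac{\E^-[P^-_{k\ell}P^0_\ell]}{\E^-[(P^0_\ell)^2]} .
\end{equation}
The sequence $(C_{k\ell})_{k\ge1}$ is centered Gaussian.
Its covariance is the matrix of second moments of $(P^-_{k\ell}-\mu_{k\ell}P^0_\ell)_{k\ge1}$ under $\E^-$.
\end{itemize}
In layer $\ell$, the variable $W_\ell$ and the Gaussian sequences $(P^0_{\ell-1},P^+_{0,\ell-1},\dots)$ and $(C_{k\ell})_{k\ge1}$ are mutually independent before padding.
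The covariances may be singular.
As in \cite{pandit}, we assume that every $\wb\alpha^\pm_{k\ell}$ lies in $(0,1)$.

\subsection{SE Analysis in the LSL}

\begin{theorem}\label{thm:main}
Under these assumptions, the following holds almost surely.
In each layer $\ell=0,\dots,L$, the data and the vectors from any fixed number of iterations converge jointly, in the sense of $\Rightarrow$, to their SE variables.
The scalars $\alpha^\pm_{k\ell},\gamma^\pm_{k\ell},\eta^\pm_{k\ell}$ converge to $\wb\alpha^\pm_{k\ell},\wb\gamma^\pm_{k\ell},\wb\eta^\pm_{k\ell}$.
In particular, for $1\le\ell<L$, $k\ge0$ and every pseudo-Lipschitz $\psi$ of order 2,
\begin{equation}\label{eq:main}
 \frac1{M_\ell}\sum_{n=1}^{M_\ell}\psi\big(p^0_{\ell-1,n},\wh p_{k,\ell-1,n},\wh q_{k\ell,n}\big)
 \longrightarrow \E\,\psi\big(P^0_{\ell-1},\wh P_{k,\ell-1},\wh Q_{k\ell}\big),
\end{equation}
where $Q^0_\ell=f_\ell(P^0_{\ell-1},W_\ell)$ and
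\begin{align*}
 \wh P_{k,\ell-1}&=g^-_\ell\big((1+\mu_{k+1,\ell})Q^0_\ell+C_{k+1,\ell},\ P^0_{\ell-1}+P^+_{k,\ell-1},\ W_\ell,\wb\theta^-_{k\ell}\big),\\
 \wh Q_{k\ell}&=g^+_\ell\big((1+\mu_{k\ell})Q^0_\ell+C_{k\ell},\ P^0_{\ell-1}+P^+_{k,\ell-1},\ W_\ell,\wb\theta^+_{k\ell}\big).
\end{align*}
At the ends, $(\z^0_0,\wh\z^+_{k0})\Rightarrow(Q^0_0,\wh Q_{k0})$ and $(\z^0_{L-1},\wh\z^-_{k,L-1})\Rightarrow(P^0_{L-1},\wh P_{k,L-1})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The triple in \eqref{eq:main} is $(\z^0_{\ell-1},\wh\z^-_{k,\ell-1},\wh\z^+_{k\ell})$ for even $\ell$, and $(\V_{\ell-1}\z^0_{\ell-1},\V_{\ell-1}\wh\z^-_{k,\ell-1},\V_\ell\T\wh\z^+_{k\ell})$ for odd $\ell$.
These are the triples of \cite[Thm.~3]{pandit}.
The limits asserted there are ours with every $\mu_{k\ell}$ replaced by zero.%
\footnote{We read the displayed formulas of that theorem in accordance with the algorithm and appendices of \cite{pandit}.
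The backward message is centered at the layer's output $Q^0_\ell$, not at its input.
The backward estimate uses the message with index $k+1$.
The Gaussian pair entering layer $\ell$ has covariance $\mathbf K^+_{k,\ell-1}$, a matrix of uncentered second moments.}
Hence the original statement holds whenever its own recursion satisfies $\E^-[P^-_{k\ell}P^0_\ell]=0$ for all $k\geq 1$ and all $\ell$, since the two recursions then agree step by step.
Conversely, Theorem~\ref{thm:main} gives $\bkt{\q^-_{k\ell},\q^0_\ell}\to\mu_{k\ell}\E^+[(Q^0_\ell)^2]$ for $k\ge1$.
So if $\mu_{k\ell}\ne0$, the backward error is not centered noise independent of the signal.
This does occur under the hypotheses of \cite{pandit}.

\begin{example}\label{ex:bias}
Take $L=2$, equal widths, $\mathbf W_1=\V_1\V_0$, no bias or noise, and $\y=\z^0_1$.
Let $\z^0_0$ have i.i.d.\ $\Norm(0,1)$ entries.
Fix $m\ne1$, and use the linear estimators
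\[
 g^+_0=\frac{r^-}{2},\qquad g^\pm_1=\frac{r^-+r^+}{2},\qquad g^-_2=\frac{my+r^+}{2},
\]
where $r^-$ and $r^+$ are the incoming messages in the coordinates of the layer.
Every $\alpha$ equals $1/2$.
For any initialization, \eqref{eq:bwd} gives $\rb^-_{1,1}=m\z^0_1$ and then $\rb^-_{1,0}=m\z^0_0$.
Therefore $\bkt{\z^0_0,\wh\z^+_{1,0}}\to m/2$, in agreement with $\mu_{1,0}=m-1$.
The limit asserted in \cite[Thm.~3]{pandit} is $\E[Z^0_0(Z^0_0+C)/2]$, with $C$ centered and independent of $Z^0_0$.
It equals $1/2$, whatever the variance of $C$.
\end{example}

The discrepancy enters in \cite[App.~E]{pandit}, which writes out the forward step and appeals to symmetry for the backward one.
The two steps differ because the true signal passes through $\V_\ell$ in the forward direction only.
The term with $\alpha^-$ cancels the mean derivative of $\p^-$ with respect to $\p^+$, but not with respect to $\p^0$.

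\subsection{MMSE Estimation}

Consider the scalar model
\begin{equation}\label{eq:scalar}
 P\sim\Norm(r^+,1/\gamma^+),\qquad Q=f_\ell(P,W_\ell),\qquad r^-=Q+\Norm(0,1/\gamma^-),
\end{equation}
in which $P$, $W_\ell$ and the added noise are independent.
There is no $P$ for $\ell=0$, and no added noise for $\ell=L$.
The estimators are \emph{matched} if $g^-_\ell$ and $g^+_\ell$ are the posterior means of $P$ and $Q$ given $r^-$ and, for odd $\ell$, given $(S_\ell,\wb B_\ell,I^\pm_\ell)$.
Here $\gamma^\pm$ are the precisions of the incoming messages, or their SE values.
This posterior is the belief function of \cite{pandit}, formed with the true distributions.

\begin{theorem}\label{thm:mmse}
In the setting of Theorem~\ref{thm:main}, let the estimators be matched.
Suppose that $\mu_{0\ell}=0$ and that, before padding, $C_{0\ell}\sim\Norm(0,1/\wb\gamma^-_{0\ell})$ is independent of the other entries of $W_\ell$.
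Then $\mu_{k\ell}=0$ for all $k$ and $\ell$.
Moreover, the limits $\mse^\pm_{k\ell}=\lim\|\wh\z^\pm_{k\ell}-\z^0_\ell\|^2/N_\ell$ are the corresponding mean posterior variances in \eqref{eq:scalar}, and
\begin{equation}\label{eq:mse}
 \wb\gamma^+_{k\ell}=\frac1{\mse^+_{k\ell}}-\wb\gamma^-_{k\ell},\qquad
 \wb\gamma^-_{k+1,\ell}=\frac1{\mse^-_{k\ell}}-\wb\gamma^+_{k\ell}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mmse}.
\end{proof}

Equation \eqref{eq:mse} is the recursion of \cite[Thm.~4]{pandit}.
The comparison made there with the replica prediction is therefore unaffected by the correction.

\section{Conclusion}

State evolution for ML-VAMP follows from three facts.
Newly revealed directions of a Haar matrix have Gaussian entries in the limit.
The updates are asymptotically orthogonal to the directions that arrive from the opposite side.
Orthogonal matrices preserve inner products.
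The second fact has one exception, the direction of the true signal, and this exception produces the bias $\mu$.
Because the proof uses compactness, it gives no rate of convergence.

\appendices

\section{Empirical Convergence of Vector Sequences}\label{app:emp}

A function $\psi$ is pseudo-Lipschitz of order 2 if $|\psi(x)-\psi(x')|\le C\|x-x'\|(1+\|x\|+\|x'\|)$ for some $C$.
We use one standard fact \cite[Def.~6.8]{villani}.
For probability measures on $\R^d$ with finite second moments, the following are equivalent:
\begin{itemize}
\item[(i)] weak convergence, together with convergence of the second moment;
\item[(ii)] convergence of the integral of every continuous function of at most quadratic growth.
\end{itemize}
Pseudo-Lipschitz functions of order 2 are among those in (ii), and they include $\|x\|^2$ and all bounded Lipschitz functions.
So $\x\Rightarrow X$ is equivalent to each of (i) and (ii) for the empirical distribution of the rows.
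Three rules follow when $\x\Rightarrow X$.
\begin{itemize}
\item[(E1)] Let $\theta_N\to\theta$, and let $h$ be jointly continuous with at most linear growth, uniformly near $\theta$.
Then $(\x,h(\x,\theta_N))\Rightarrow(X,h(X,\theta))$.
Indeed, appending $\theta_N$ to every row preserves (i), and (ii) then applies to $\psi(x,h(x,\theta))$.
\item[(E2)] Means and inner products of columns converge.
For $\q$-vectors of a layer this reads $\bkt{\q}\to\E^+[Q]$ and $\bkt{\q,\q'}\to\E^+[QQ']$.
For $\p$-vectors, $\E^-$ replaces $\E^+$.
\item[(E3)] Adding to a column a vector $\mathbf e$ with $\bkt{\mathbf e,\mathbf e}\to0$ does not change the limit.
This follows from (i), tested on bounded Lipschitz functions.
\end{itemize}

\begin{lemma}\label{lem:sphere}
Let $\x$ be an array with $M$ rows such that $\x\Rightarrow X$ almost surely.
Let one of its columns be the indicator $\bm\iota$ of the first $n$ rows, with limit $I$, where $n/N\to\beta>0$.
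Suppose a $\sigma$-field $\F=\F(N)$ determines $\x$ and a subspace $\mathcal S\subset\R^n$ of fixed dimension $d$.
Given $\F$, let $\vb$ be uniform on the sphere of radius $\sqrt n$ in $\mathcal S^\perp$.
Then, after padding, $(\x,\vb)\Rightarrow(X,IG)$ almost surely, where $G\sim\Norm(0,1)$ is independent of $X$.
\end{lemma}
\begin{proof}
Given $\F$, draw $\rho\sim\chi_{n-d}$ and a standard Gaussian vector $\bm\zeta$ in $\mathcal S$, independently of each other and of $\vb$.
Then $\g=\rho\vb/\sqrt n+\bm\zeta$ is standard Gaussian in $\R^n$ and independent of $\F$.
By $\chi^2$ tail bounds and the Borel--Cantelli lemma,
\[
 \|\g-\vb\|^2/n=(\rho/\sqrt n-1)^2+\|\bm\zeta\|^2/n\longrightarrow0\quad\text{almost surely}.
\]
So we may replace $\vb$ by $\g$ when averaging a bounded Lipschitz function $\psi$ over the rows.
Given $\F$, the terms $\psi(x_i,g_i)$ are bounded and independent.
Their means are $\wb\psi(x_i)$, where $\wb\psi(x)=\E\psi(x,\iota G)$ is bounded and continuous.
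By Hoeffding's inequality and Borel--Cantelli, their average tends almost surely to $\E\wb\psi(X)=\E\psi(X,IG)$.
Countably many such $\psi$ determine weak convergence.
Finally, $\|\vb\|^2/M=n/M\to\E[(IG)^2]$, so (i) holds.
\end{proof}

\section{Orthonormal Bases for the Multi-Layer Recursion}\label{app:bases}

Fix a number $K$ of iterations, and take $N$ so large that every $N_\ell$ exceeds $2K+1$.
In \eqref{eq:between} the matrix $\V_\ell$ is used $2K+1$ times.
Number these uses $j=0,\dots,2K$ in order, so that use $0$ is for the true signal.
The uses in $J^+=\{0,1,3,\dots,2K-1\}$ multiply by $\V_\ell$, and those in $J^-=\{2,4,\dots,2K\}$ multiply by $\V_\ell\T$.

We build vectors $\ub_{\ell j}$ and $\vb_{\ell j}=\V_\ell\ub_{\ell j}$, each family orthonormal for $\bkt{\cdot,\cdot}$.
\begin{itemize}
\item If $j\in J^+$, obtain $\ub_{\ell j}$ by a Gram--Schmidt step from the vector being multiplied, against the earlier $\ub_{\ell i}$.
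Put $\vb_{\ell j}=\V_\ell\ub_{\ell j}$.
\item If $j\in J^-$, obtain $\vb_{\ell j}$ in the same way, against the earlier $\vb_{\ell i}$.
Put $\ub_{\ell j}=\V_\ell\T\vb_{\ell j}$.
\end{itemize}
If the vector being multiplied already lies in the span, apply the Gram--Schmidt step to the first standard basis vector outside the span instead.
Every $\q$ multiplied by $\V_\ell$ then lies in the span of the $\ub_{\ell j}$ built up to that use.
Every $\p$ multiplied by $\V_\ell\T$ lies in the corresponding span of the $\vb_{\ell j}$.
On these spans,
\begin{equation}\label{eq:expand}
 \V_\ell\q=\sum_j\bkt{\q,\ub_{\ell j}}\,\vb_{\ell j},\qquad
 \V_\ell\T\p=\sum_j\bkt{\p,\vb_{\ell j}}\,\ub_{\ell j}.
\end{equation}

\begin{lemma}\label{lem:bases}
Almost surely, in every layer $\ell$,
\begin{equation}\label{eq:array}
 \big(\w_\ell,\ (\vb_{\ell-1,j})_{j\in J^+},\ (\ub_{\ell j})_{j\in J^-}\big)
 \Rightarrow
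 \big(W_\ell,\ (I^-_\ell G_{\ell-1,j})_{j\in J^+},\ (I^+_\ell H_{\ell j})_{j\in J^-}\big),
\end{equation}
where the $G_{\ell-1,j}$ and $H_{\ell j}$ are i.i.d.\ $\Norm(0,1)$ and independent of $W_\ell$.
The first family is absent for $\ell=0$, and the second for $\ell=L$.
\end{lemma}
\begin{proof}
Let $T$ be a Haar isometry between two Euclidean spaces of equal dimension, and let $\ub\neq\mathbf 0$ be fixed.
Then $T\ub$ is uniform on a sphere, by invariance under orthogonal maps of the target.
Given $T\ub$, the restriction of $T$ to $\ub^\perp$ is a Haar isometry onto $(T\ub)^\perp$, by invariance under orthogonal maps of the source that fix $\ub$.
The same applies to $T^{-1}$, which is also Haar.

List the uses of all the matrices in chronological order.
Let $\F_t$ be generated by the data, the initial parameters and the pairs $(\ub,\vb)$ built in the first $t$ uses.
By \eqref{eq:expand}, $\F_t$ determines the first $t$ products.
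It therefore determines the next vector to be multiplied, and the result of its Gram--Schmidt step.
Induction on $t$, using (A1) and the preceding paragraph, gives the following.
Given $\F_t$, the matrices are independent, and each is a Haar isometry from the orthogonal complement of its $\ub$'s onto that of its $\vb$'s.

In particular, the vector revealed at use $t+1$, which is $\vb_{\ell j}$ if $j\in J^+$ and $\ub_{\ell j}$ if $j\in J^-$, is conditionally uniform on the sphere of radius $\sqrt{N_\ell}$ in a subspace of codimension $j$.
Starting from (A2), append these vectors to their layers one at a time by Lemma~\ref{lem:sphere}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Overview of the Induction}

It suffices to treat each $K$ separately.
Fix an outcome for which \eqref{eq:array} and the limits assumed in (A3) hold.
From now on all vectors are deterministic.
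It is enough to show that every subsequence of system sizes has a further subsequence along which the theorem holds.
We go through the operations in order, passing to a subsequence finitely many times, and maintain two statements about everything computed so far.
\begin{itemize}
\item[(H1)] In each layer, the vectors converge, jointly with the array in \eqref{eq:array}, to functions of the limit of that array.
The joint law of these limits and $W_\ell$ is that of the SE, and the scalars converge to their SE values.
\item[(H2)] Writing the limits with their SE names, and leaving the padding factors implicit,
\[
 P^0_\ell\in\spn(G_{\ell0}),\qquad
 P^+_{k\ell}\in\spn(G_{\ell j}:j\in J^+),\qquad
 C_{k\ell}\in\spn(H_{\ell j}:j\in J^-)\quad(k\ge1).
\]
\end{itemize}
Before the first operation, this is Lemma~\ref{lem:bases}.
The initialization and the operations \eqref{eq:gam} and \eqref{eq:within} preserve it, by (E1), (E2), (A4) and $\wb\alpha\in(0,1)$.
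Only the multiplications \eqref{eq:between} remain.

For these we use Stein's identity in one variable.
Let $G\sim\Norm(0,1)$ be independent of $(R',U)$, and let $R=R'+cG$ with $c$ constant.
Let $h(r,u)$ have a bounded continuous derivative in $r$, and let $R$ and $h(R,U)$ be square integrable.
With $\alpha=\E[\partial_rh(R,U)]$, integration by parts in $G$ gives
\begin{equation}\label{eq:stein}
 \E\big[G\,(h(R,U)-\alpha R)\big]=c\alpha-\alpha c=0 .
\end{equation}
We apply this under $\E^\pm$.
Conditioning on $I^\pm_\ell=1$ leaves the Gaussians in \eqref{eq:array} i.i.d.\ and independent of $W_\ell$.

\subsection{Forward Step}

Let $\q$ be $\q^0_\ell$ or $\q^+_{k\ell}$, with limit $Q$.
We claim that
\begin{equation}\label{eq:orthf}
 \E^+[QH_{\ell j}]=0\qquad\text{for all } j\in J^-.
\end{equation}
By (H2), the variables $W_\ell$, $P^0_{\ell-1}$, $P^+_{k,\ell-1}$ and $Q^0_\ell$ do not involve $H_{\ell j}$.
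This settles the case $Q=Q^0_\ell$.
In the other case put $R=Q^0_\ell+Q^-_{k\ell}=(1+\mu_{k\ell})Q^0_\ell+C_{k\ell}$, so that
\[
 Q^+_{k\ell}=\frac{g^+_\ell(R,\ P^0_{\ell-1}+P^+_{k,\ell-1},\ W_\ell,\wb\theta^+_{k\ell})-\wb\alpha^+_{k\ell}R}{1-\wb\alpha^+_{k\ell}}-Q^0_\ell .
\]
Here $H_{\ell j}$ enters only through $R$, with a constant coefficient (zero if $k=0$).
So \eqref{eq:stein} proves \eqref{eq:orthf}.

Now consider the coefficients $a_j=\bkt{\q,\ub_{\ell j}}$ in \eqref{eq:expand}.
They are bounded, since $a_j^2\le\bkt{\q,\q}\to\E^+[Q^2]$.
Pass to a subsequence along which each $a_j$ has a limit $\wb a_j$.
For $j\in J^-$, (E2) and \eqref{eq:orthf} give $\wb a_j=0$.
By \eqref{eq:expand} and orthonormality,
\[
 \V_\ell\q=\sum_{j\in J^+}\wb a_j\vb_{\ell j}+\mathbf e,\qquad
 \bkt{\mathbf e,\mathbf e}=\sum_j(a_j-\wb a_j)^2\to0 .
\]
By (E1) and (E3), $\V_\ell\q$ converges jointly with the rest of layer $\ell+1$ to $P=\sum_{j\in J^+}\wb a_jG_{\ell j}$.
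If $\q=\q^0_\ell$, only $a_0$ can be nonzero.
This proves (H2).

It follows that $P$ and the earlier members of $(P^0_\ell,P^+_{0\ell},\dots)$ are, before padding, jointly centered Gaussian and independent of $W_{\ell+1}$ and the $H_{\ell+1,j}$.
It remains to identify their covariance.
Let $\q'$ be $\q$ or a vector multiplied earlier by $\V_\ell$, and let $Q'$ and $P'$ be the limits of $\q'$ and $\V_\ell\q'$.
Then
\begin{equation}\label{eq:cov}
 \E^-[PP']=\lim\bkt{\V_\ell\q,\V_\ell\q'}=\lim\bkt{\q,\q'}=\E^+[QQ'] .
\end{equation}
This is rule (S2), so (H1) holds.

\subsection{Backward Step}

Consider $\p^-_{k\ell}$ with $k\ge1$, which is computed in layer $\ell+1$.
With $R=P^0_\ell+P^+_{k-1,\ell}$, its limit is
\[
 P^-_{k\ell}=\frac{g^-_{\ell+1}(Q^0_{\ell+1}+Q^-_{k,\ell+1},\ R,\ W_{\ell+1},\wb\theta^-_{k-1,\ell+1})-\wb\alpha^-_{k\ell}R}{1-\wb\alpha^-_{k\ell}}-P^0_\ell .
\]
The first argument of $g^-_{\ell+1}$ is $(1+\mu_{k,\ell+1})Q^0_{\ell+1}+C_{k,\ell+1}$, or $Q^0_L$ if $\ell+1=L$.
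By (H2), it involves the $G_{\ell j}$ only through $P^0_\ell$.
If $G_{\ell j}$ does not occur in $P^0_\ell$, then it is orthogonal to $P^0_\ell$, and also to $P^-_{k\ell}$ by \eqref{eq:stein}.
If it does occur, then $j=0$ and $G_{\ell0}$ is a multiple of $P^0_\ell$.
In that case it is orthogonal to $P^-_{k\ell}-\mu_{k\ell}P^0_\ell$ by the choice \eqref{eq:mu} of $\mu_{k\ell}$.
In both cases,
\begin{equation}\label{eq:orthb}
 \E^-\big[(P^-_{k\ell}-\mu_{k\ell}P^0_\ell)\,G_{\ell j}\big]=0\qquad\text{for all } j\in J^+ .
\end{equation}

The vector $\p=\p^-_{k\ell}-\mu_{k\ell}\p^0_\ell$ lies in the span of the $\vb_{\ell j}$.
Its coefficients $a_j=\bkt{\p,\vb_{\ell j}}$ are bounded, so they have limits $\wb a_j$ along a subsequence.
By (E2) and \eqref{eq:orthb}, $\wb a_j=0$ for $j\in J^+$.
The second identity in \eqref{eq:expand} gives
\[
 \q^-_{k\ell}-\mu_{k\ell}\q^0_\ell=\V_\ell\T\p=\sum_{j\in J^-}\wb a_j\ub_{\ell j}+\mathbf e,\qquad\bkt{\mathbf e,\mathbf e}\to0 .
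\]
By (E1) and (E3), $\q^-_{k\ell}$ converges jointly with the rest of layer $\ell$ to $\mu_{k\ell}Q^0_\ell+C_{k\ell}$, where $C_{k\ell}=\sum_{j\in J^-}\wb a_jH_{\ell j}$.
This proves (H2).
Before padding, $C_{1\ell},\dots,C_{k\ell}$ are thus jointly centered Gaussian and independent of $W_\ell$ and the $G_{\ell-1,j}$.
Since $\V_\ell\T$ preserves inner products, we obtain as in \eqref{eq:cov}
\[
 \E^+[C_{i\ell}C_{k\ell}]=\E^-\big[(P^-_{i\ell}-\mu_{i\ell}P^0_\ell)(P^-_{k\ell}-\mu_{k\ell}P^0_\ell)\big],\qquad1\le i\le k .
\]
This is rule (S3), so (H1) holds and the induction is complete.

The numbers $\wb a_j$ may depend on the subsequence, but the limiting law in (H1) does not.
Hence the full sequence converges, which proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:mmse}}\label{app:mmse}

By Theorem~\ref{thm:main}, only the SE variables need to be considered.
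We prove the following statements in the order of the algorithm:
\begin{itemize}
\item[(F)] $P^+_{k\ell}$ has variance $1/\wb\gamma^+_{k\ell}$ and is orthogonal to $P^0_\ell+P^+_{k\ell}$;
\item[(B)] $\mu_{k\ell}=0$, and $C_{k\ell}$ has variance $1/\wb\gamma^-_{k\ell}$.
\end{itemize}
Statement (B) holds for $k=0$ by assumption.

Consider an update in layer $\ell$ whose incoming messages satisfy (F) and (B).
At an end of the network only one of the two is needed.
Orthogonal centered jointly Gaussian variables are independent.
So, given the forward message, the variables of the layer follow the model \eqref{eq:scalar}, and the estimate is a true conditional mean given the observations, that is, the incoming messages and the known data.
Padding does not interfere: on a padded row $S_\ell=0$, and the estimate on the existing side ignores the missing message.

Let $X$ be the variable being estimated, $\Delta$ the estimation error, and $D$ the error of the incoming message about $X$, with precision $\gamma$.
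Thus $(X,D)=(Q^0_\ell,Q^-_{k\ell})$ in a forward update, and $(X,D)=(P^0_{\ell-1},P^+_{k,\ell-1})$ in a backward one.
Write $\E$ for $\E^+$ or $\E^-$ accordingly, and put $\mse=\E\Delta^2$.

The posterior depends on the message $r=X+D$ through the factor $e^{\gamma rX}$.
So the derivative of the posterior mean in $r$ is $\gamma$ times the posterior variance, and $\wb\alpha=\gamma\mse$.
By \eqref{eq:gam}, the outgoing precision is $\gamma'=1/\mse-\gamma=(1-\wb\alpha)/\mse$.
This is \eqref{eq:mse}.

The error $\Delta$ is orthogonal to every square-integrable function of the observations.
One such function is $D-\Delta$, so $\E[\Delta D]=\mse$.
The outgoing error $D'=(\Delta-\wb\alpha D)/(1-\wb\alpha)$ therefore satisfies
\begin{equation}\label{eq:out}
 \E[D'D]=\frac{\mse-\wb\alpha/\gamma}{1-\wb\alpha}=0,\qquad
 \E[(D')^2]=\frac{\E[D'\Delta]}{1-\wb\alpha}=\frac{\mse}{1-\wb\alpha}=\frac1{\gamma'} .
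\end{equation}

In a forward update, the outgoing message $X+D'$ is a function of the observations, so it is orthogonal to $\Delta$.
It is orthogonal to $D$ by (B) and \eqref{eq:out}.
Hence it is orthogonal to $D'$, and (S2) gives (F) for the new message.

In a backward update, $X+D$ is an observation, so it is orthogonal to $\Delta$.
It is orthogonal to $D$ by (F), and hence to $D'$.
Together with $\E[D'D]=0$, this gives $\E[D'X]=0$.
So $\mu_{k+1,\ell-1}=0$, and (S3) gives (B) for the new message.\hfill$\square$

\end{document}
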